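# Long memory lets random forests learn interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing theory treats serial dependence as a cost for random forests. We ask whether it can help. With many independent uniform binary features and i.i.d. observations, Breiman's forest cannot learn a pure interaction such as $x^{(1)}x^{(2)}$ from subexponentially many observations. We keep the algorithm and the law of each observation, and let every feature be a stationary renewal process with $\beta$-mixing exponent $r$. If $r(k-1)<1$, the forest learns every sparse function with interactions of order at most $k$ from polynomially many observations. If $r(k-1)>1$, it does no better than a constant on a pure interaction of order $k$, at any depth. With uniform subsamples of size $n^a$, the critical value $1$ becomes $a/(2-a)$. Block subsamples avoid this loss.

**Mathematics Subject Classification.** 62M10, 62G08.

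## 1. Introduction

Breiman's random forests [1] are routinely fitted to time series, although they ignore the order of the observations. Consider a stationary sequence satisfying
$$Y_t=f(X_t)+\epsilon_t, \tag{1.1}$$
from which we observe $\mathcal D_n=((X_1,Y_1),\dots,(X_n,Y_n))$ and wish to estimate $f$.

For i.i.d. data, Scornet, Biau and Vert [18] proved consistency in additive models. Goehry [9] extended their theorem to $\beta$-mixing observations, under a restriction on the number of leaves that tightens as the dependence grows. Consistency is also known for forests built on nonlinear autoregressions [7], for forests adapted to dependent errors [17], and for randomly weighted forests [22]. The aim of these works is to preserve under dependence what holds under independence.

Under independence, however, forests have a basic limitation. When the number $p$ of features is large, consistency is known under additivity [11], submodularity [19] or sufficient impurity decrease [5]. Each of these conditions makes a relevant feature detectable by a single split. Tan, Klusowski and Balasubramanian [20] showed that some such condition is necessary. For uniform binary features and $f(x)=x^{(1)}x^{(2)}$, the risk stays bounded away from zero unless $\log n$ is at least of order $p$.

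This suggests a question opposite to that of [9]: *can slow mixing make the same forest consistent for functions that it cannot learn from independent data?* We show that it can, and that the mixing exponent determines which orders of interaction are learnt.

The mechanism is visible at the root. Take $Y_t=X_t^{(1)}X_t^{(2)}$ with features in $\{-1,1\}$. The empirical covariance of $Y$ with feature $1$ is essentially the time average of feature $2$. Its covariance with an irrelevant feature is essentially the time average of a product of three features. Both tend to zero. But a product of independent processes forgets its past faster than its factors, so under long memory the first average is larger by a power of $n$. The tree therefore selects a relevant feature, although the population criterion vanishes identically.

Time correlations are known to help algorithms designed to use them [3]. The closest work is that of Cornacchia, Mikulincer and Mossel [6], who learn sparse functions from a random walk on the cube. They identify the idea that temporal correlations can reveal relevant features through second moments. Their method uses a loss that compares consecutive observations, and they prove that large-batch gradient methods with pointwise losses gain no comparable advantage. Greedy trees are also known to benefit from reweighted or biased features [14, 2]. In our setting the algorithm is unmodified and order-blind, and each $X_t$ is exactly uniform.

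Sections 2 and 3 describe the models and the framework. Section 4 states the threshold, and Section 5 treats block subsampling and Gaussian covariates. The proofs are in the appendices.

## 2. Models

### 2.1. Random forest - random input

We use the random forest - random input (RF-RI) with the parameters $\alpha_n$, $m_{try}$ and $\tau_n$ of [9], on the space $\{-1,1\}^p$. A *cell* of depth $D$ is obtained by fixing $D$ coordinates. For a cell $\mathcal C$, the CART criterion of feature $j$ is
$$L_n(j)=\frac{\mathrm{Cov}_{\mathcal C}(X^{(j)},Y)^2}{\mathrm{Var}_{\mathcal C}(X^{(j)})}, \tag{2.1}$$
where the moments are empirical, over the subsampled points in $\mathcal C$. A feature is *admissible* if it is not constant on these points.

**Algorithm 1: one tree of the RF-RI.**

- Draw $I\subset\{1,\dots,n\}$ uniformly among the sets of size $\alpha_n$.
- At each node, draw a uniform random ordering of the features. The first $m_{try}$ are the candidates.
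- Split on the admissible candidate that maximises (2.1), breaking ties by the ordering. If there is none, the node is a leaf.
- Proceed level by level until there are $\tau_n$ leaves or no node remains to be split.
- Predict by the mean of the subsampled responses in the leaf.

The variable $\Theta$ consists of $I$ and of one independent ordering for each cell. The forest $\hat f_n$ averages $M$ trees with independent copies of $\Theta$. Our results hold for every $M\in\{1,2,\dots,\infty\}$.

### 2.2. Covariates with long memory

Fix $r>0$ and a positive integer variable $\Lambda$ such that
$$\mathbb P(\Lambda=m)\asymp m^{-2-r},\qquad m\ge1.$$
Put $\mu=\mathbb E\Lambda$. A stationary renewal process with gaps distributed as $\Lambda$ cuts $\mathbb Z$ into *holding intervals* $[u,v)$. Give each interval an independent uniform sign. We call the resulting sequence of signs a *renewal feature*, and its set of renewal times its *clock*. This is the classical renewal model of long memory [21]. Its covariance at lag $d$ is
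$$\rho(d)=\mathbb P(\text{no renewal in }(0,d])=\frac1\mu\sum_{i>d}\mathbb P(\Lambda\ge i)\asymp(1+d)^{-r}.$$

## 3. Statistical framework

The coefficient $\beta_m$ of a stationary process is the total variation distance between the joint law of its restrictions to $(-\infty,0]$ and $[m,\infty)$ and the product of their laws. The next result, proved in Appendix B, shows that $r$ is the mixing exponent.

**Proposition 3.1.** *A renewal feature, with or without its clock, satisfies $C^{-1}m^{-r}\le\beta_m\le Cm^{-r}(\log m)^{1+r}$ for $m\ge2$.*

For each $p$, a vector of $p$ independent renewal features is therefore algebraically $\beta$-mixing with any exponent below $r$.

Write $\chi_T(x)=\prod_{j\in T}x^{(j)}$. On a cell $\mathcal C$, expand $f=\sum_Tc_T\chi_T$ in the coordinates that $\mathcal C$ leaves free.

**Definition 3.2.** If $f$ is not constant on $\mathcal C$, let $\ell(f,\mathcal C)=\min\{|T|:T\neq\emptyset,\ c_T\ne0\}$. The *hidden order* $\ell(f)$ is the maximum of $\ell(f,\mathcal C)$ over these cells.

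The hidden order is at most the degree of $f$, and $\ell(\chi_T)=|T|$. In this setting, sufficient impurity decrease is the condition $\ell(f)=1$.

Throughout, $p=p_n\to\infty$, and the test point $X$ is uniform on $\{-1,1\}^p$ and independent of everything else.

## 4. Results for the RF-RI

We work under the following hypotheses:

- **H1:** the $p$ coordinates of $(X_t)$ are independent renewal features with the same law;
- **H2:** the errors are i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma\ge0$, and independent of the covariates;
- **H3:** $f$ is a fixed nonconstant function of the coordinates in a set $\mathcal S$ of fixed size $S$;
- **H4:** $\alpha_n=n^{a+o(1)}$ for some $a\in(0,1]$.

All features have the same memory, so persistence alone does not distinguish the relevant ones.

**Theorem 4.1.** *Assume **H1–H4** and*
$$r\,(\ell(f)-1)<\frac a{2-a}.$$
*Suppose that $\liminf m_{try}/p>0$, that $\tau_n\to\infty$, and that $\tau_n\le\alpha_n^{1-\omega}$ for some $\omega\in(0,1)$. There is $c>0$ such that, if $p\le n^c$, then*
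$$\mathbb E\big[\hat f_n(X)-f(X)\big]^2\longrightarrow0.$$

The tuning does not involve $r$. In particular, the trees need not be made shallower when the memory is long. The next theorem shows that the threshold is sharp.

**Theorem 4.2.** *Assume **H1–H4**, with $f=\chi_{\mathcal S}$ and*
$$r\,(S-1)>\frac a{2-a}.$$
*There are $K,c>0$ such that, if $(\log n)^K\le p\le n^c$, then for all choices of $m_{try}$ and $\tau_n$,*
$$\liminf_{n\to\infty}\mathbb E\big[\hat f_n(X)-f(X)\big]^2\ge1.$$

The value $1$ is the risk of the zero predictor. Fully grown trees are included.

Let us read the two theorems when $\alpha_n$ is proportional to $n$. If $k<1+1/r$, every sparse function of degree $k$ is learnt from a number of observations polynomial in $p$. If $k>1+1/r$, a pure interaction of order $k$ is not learnt even from $\exp(p^{1/K})$ observations.

Thus $r>1$ gives the same picture for pure interactions as the i.i.d. case. Interactions of order two become learnable when $r<1$, those of order three when $r<1/2$, and so on.

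## 5. Results on block subsampling and Gaussian covariates

Uniform subsampling lowers the threshold because it adds fluctuations of order $\alpha_n^{-1/2}$, which can hide those created by the memory. Feeding the trees with blocks of observations was suggested in [9] and studied in [10]. Consider the simplest version, in which $I$ is a uniformly placed block of $\alpha_n$ consecutive times.

**Corollary 5.1.** *With block subsampling, Theorem 4.1 holds under the condition $r(\ell(f)-1)<1$, whatever the value of $a$.*

When $a/(2-a)<r(S-1)<1$, the two schemes are therefore separated. For example, take $f(x)=x^{(1)}x^{(2)}$, $r=1/2$, $\alpha_n\sim\sqrt n$, and $p$ a small power of $n$. The block forest is consistent, while the usual forest is no better than a constant.

The benefit of memory is not specific to renewal processes. Consider the alternative hypothesis:

- **H1′:** $X_t^{(j)}=\mathrm{sign}(G_t^{(j)})$, where the $G^{(j)}$ are independent stationary standard Gaussian sequences with a common covariance $R(d)\asymp(1+d)^{-r}$.

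**Proposition 5.2.** *Assume **H1′**, **H2–H4**, $\log p=o(\log n)$ and $r(\ell(f)-1)<a$. With $m_{try}$ and $\tau_n$ as in Theorem 4.1, the RF-RI is consistent.*

## 6. Conclusion

Dependence can enlarge the class of functions that a random forest learns, and the mixing exponent sets the highest order of interaction that it reaches. Uniform subsampling can destroy this benefit, whereas block subsampling keeps it.

Our results are asymptotic and concern binary features. We have not treated the case of equality in the threshold, nor the converse of Proposition 5.2.

## Appendix A. Proofs

We write $\alpha=\alpha_n$, $m_D=\alpha2^{-D}$, $x_j(t)=X_t^{(j)}$, $\langle g\rangle=\alpha^{-1}\sum_{t\in I}g(X_t)$, and
$$\zeta_q=\frac{rq}{1+rq},\qquad \gamma=\frac{\min(r,1)}{12},\qquad \kappa_d=\frac{1+\rho(d)}2.$$
Note that $rq<a/(2-a)$ if and only if $\zeta_q<a/2$, and likewise for the reverse inequalities. Constants $C$ may change from line to line, and $n$ is always large enough.

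Write $t\sim_Ut'$ if $t$ and $t'$ share a holding interval for every feature in $U$. For a set of times $A$, let
$$V_U(A)=\#\{(t,t')\in A^2:t\sim_Ut'\}.$$
Given the clocks, $\sum_{t\in A}\chi_U(X_t)$ is a polynomial of degree $|U|$ in independent signs, with second moment $V_U(A)$.

We use two known inequalities for a multilinear polynomial $F$ of degree at most $q$ in independent uniform signs.

- **(I1)** [13, Theorem 9.23]. For $u\ge(2e)^{q/2}$, $\mathbb P(|F|>u\|F\|_2)\le\exp(-qu^{2/q}/2e)$.
- **(I2)** [16]; see also [12]. If $F$ has $N$ monomials of degree $q$ in disjoint sets of variables, with coefficients of modulus at least $1$, then $\mathbb P(|F|<1/2)\le CN^{-1/(q2^{q+1})}$.

Lemmas B.1–B.4 are stated and proved in Appendix B.

### A.1. Proof of Theorem 4.1

By Jensen's inequality it suffices to consider one tree. Put $k=\ell(f)$ and $e_q=\min(a/2,\zeta_q)$. By assumption, $0=e_0<e_1<\dots<e_k\le a/2$. Let $\delta=\frac15\min_{1\le q\le k}(e_q-e_{q-1})$.

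**Step 1: sizes of the empirical averages.** We show that each of the following holds with probability tending to one.

- **(U)** For fixed $D$ and $1\le q\le k$: $\ \max_{q\le|U|\le D}|\langle\chi_U\rangle|\le n^{-e_q+2\delta}$.
- **(L)** For a fixed nonzero $h=\sum_{T\subset\mathcal S,\,|T|=q}c_T\chi_T$ with $q\le k-1$: $\ |\langle h\rangle|\ge n^{-e_q-2\delta}$.

*Proof of (U).* Take $c<\delta/k$. By Lemma B.3 and a union bound, with probability tending to one,
$$V_U(I)\le2\alpha^2n^{-2e_q+3\delta}\quad\text{for all }U\text{ of size }q.$$
This extends to larger sets, since $V_U$ decreases with $U$. Condition on the clocks and on $I$, apply (I1) with $u=n^{\delta/2}/\sqrt2$, and take a union bound over the polynomially many sets $U$.

*Proof of (L).* The case $q=0$ is trivial. Let $q\ge1$, fix $T$ with $c_T\ne0$, and put $m=\lfloor n^{1-\zeta_q-\delta}\rfloor$. Cut $\{1,\dots,n\}$ into $\lfloor n/4m\rfloor$ windows, each made of four quarters of length $m$.

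For one feature, let $F_i$ be the event that it has a holding interval $[u,v)$ with $u$ in the first quarter and $v$ in the third quarter of window $i$. Then
$$\mathbb P(F_i)=\frac1\mu\sum_{u,v}\mathbb P(\Lambda=v-u)\asymp m^{-r}.$$
Let $\nu(d)$ be the probability of a renewal at $d$ given one at $0$. The renewal theorem gives $\nu(d)\to1/\mu$. For $i<i'$ we have $u'-v>m$ in the sum below, so uniformly
$$\mathbb P(F_i\cap F_{i'})=\frac1\mu\sum_{u,v,u',v'}\mathbb P(\Lambda=v-u)\,\nu(u'-v)\,\mathbb P(\Lambda=v'-u')=(1+o(1))\,\mathbb P(F_i)^2.$$

Let $Z$ count the windows in which $F_i$ holds for all the features of $T$. Then $\mathbb EZ\asymp nm^{-1-rq}\to\infty$ and $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$. Hence $Z\to\infty$ in probability.

The set $I$ is independent of the clocks, and $\alpha m/n\to\infty$. A given second quarter thus contains at least $\alpha m/2n$ points of $I$ with probability tending to one. So the number of windows with both properties also tends to infinity in probability.

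Given the clocks and $I$, each such window contributes to $\alpha\langle h\rangle$ a monomial of degree $q$ whose coefficient has modulus at least $|c_T|\alpha m/2n$. These monomials involve disjoint sets of signs. By (I2), $|\langle h\rangle|\ge|c_T|m/4n$ with probability tending to one, which proves (L).

**Step 2: the splits.** Fix $D$. Let $\mathcal C$ be a cell that fixes a set $J$ of fewer than $D$ coordinates. Then $1_{\mathcal C}=2^{-|J|}\sum_{V\subset J}z_V\chi_V$ for some signs $z_V$, with $z_\emptyset=1$. For $U$ disjoint from $J$, the empirical mean of $\chi_U$ in $\mathcal C$ is
$$\langle\chi_U\rangle_{\mathcal C}=\frac1{Z_{\mathcal C}}\Big(\langle\chi_U\rangle+\sum_{\emptyset\ne V\subset J}z_V\langle\chi_{U\cup V}\rangle\Big),\qquad Z_{\mathcal C}=\sum_{V\subset J}z_V\langle\chi_V\rangle.$$
We work on the event where (U) holds for sets of size up to $D+S+1$. Uniformly in $\mathcal C$, we then have $Z_{\mathcal C}=1+o(1)$ and $\mathrm{Var}_{\mathcal C}(X^{(j)})=1+o(1)$ for $j\notin J$. In particular, every free feature is admissible.

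Suppose that $f=\sum_Tc_T\chi_T$ is not constant on $\mathcal C$, and let $\ell=\ell(f,\mathcal C)$. For $j\notin J$,
$$\mathrm{Cov}_{\mathcal C}(X^{(j)},f(X))=\sum_{|T|\ge\ell}c_T\big(\langle\chi_{T\triangle\{j\}}\rangle_{\mathcal C}-\langle\chi_T\rangle_{\mathcal C}\langle\chi_{\{j\}}\rangle_{\mathcal C}\big)=\frac{\langle h_j\rangle}{Z_{\mathcal C}}+O(n^{-e_\ell+2\delta}),$$
where $h_j=\sum_{|T|=\ell,\,T\ni j}c_T\chi_{T\setminus\{j\}}$.

Given the covariates and $I$, the covariance of $X^{(j)}$ with the errors is Gaussian with variance $O(1/\alpha)$. With probability tending to one it is $O(\alpha^{-1/2}\log n)$ uniformly in $\mathcal C$ and $j$, and so it is absorbed in the remainder.

We have $h_j=0$ for $j\notin\mathcal S$, and $h_j\neq0$ for at least one $j\in\mathcal S\setminus J$. Only finitely many polynomials $h_j$ occur, and each has degree $\ell-1$. By (L), a feature with $h_j\ne0$ has covariance at least of order $n^{-e_{\ell-1}-2\delta}$, which dominates the remainder. It therefore beats every feature outside $\mathcal S$.

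The event used so far does not involve the orderings. On it, as long as $f$ is not constant on the current cell, each of the first $D$ splits along the path of $X$ is on a new feature of $\mathcal S$ with conditional probability at least $m_{try}/p$. The path does not stop earlier, since eventually $m_{try}>D$ and $\tau_n\ge2^D$. After $S$ splits on $\mathcal S$, the function $f$ is constant. Hence, with $\pi_0=\frac12\liminf m_{try}/p$,
$$\limsup_n\mathbb P(f\text{ is not constant on the leaf of }X)\le\mathbb P(\mathrm{Bin}(D,\pi_0)<S).$$
The right-hand side tends to zero as $D\to\infty$. As $f$ is bounded, the mean of the $f(X_t)$ in the leaf, minus $f(X)$, tends to zero in $L^2$.

**Step 3: the errors.** Let $\eta=a\omega/3$, and let $D_*$ be the largest integer with $m_{D_*}\ge n^\eta$. The leaves deeper than $D_*$ have total mass at most $\tau_n2^{-D_*-1}\le n^{-\eta}$.

Let $w_t$ be the indicator that $X_t$ and $X$ agree on $\mathcal S$. Apply Lemma B.2 to $\sum_{t\in I}w_t$, and then Lemma B.4 with $d=0$. Outside an event of probability $Cpn^{-\eta\gamma}$, the leaf of $X$ contains at least $2^{-S-1}n^\eta$ points. We take $c<\eta\gamma/2$.

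There are at most $\exp(C\log^2n)$ cells of depth at most $D_*$. With probability at least $1-1/n$, the sum of the errors in each of them has modulus at most $(\log n)^2$ times the square root of its number of points.

The mean error in the leaf of $X$ is thus $O(n^{-\eta/2}\log^2n)$ outside an event of polynomially small probability. On that event we bound it by $\max_t|\epsilon_t|$, whose fourth moment is $O(\log^2n)$. So it tends to zero in $L^2$. ∎

### A.2. Proof of Theorem 4.2

Let $\mathcal E$ be the event that the path of $X$ in the fully grown tree contains a split on $\mathcal S$. A leaf that fixes no coordinate of $\mathcal S$ contributes nothing to $\mathbb E[\hat f_n(X)f(X)]$. Therefore, for every $\tau_n$,
$$\mathbb E\big[\hat f_n(X)-f(X)\big]^2\ge1-2\,\mathbb E\big[\max_t|Y_t|\,1_{\mathcal E}\big]\ge1-C\sqrt{\mathbb P(\mathcal E)\log n}.$$

Call an event *typical* if its complement has probability at most $(\log n)^Cp^{-b}$, for constants $C,b>0$ that do not depend on $K$ and $c$ once $K$ is large and $c$ is small. An intersection of $O(\log n)$ typical events is typical. So is an event that fails with probability $O(p^2n^{-b'})$ for a fixed $b'>0$. It suffices to show that the complement of $\mathcal E$ is typical and then to take $K$ large.

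To *mask* a feature is to treat it as inadmissible at every node. The *blind path* is the path of $X$ in the fully grown tree with $\mathcal S$ masked. It is measurable with respect to the $\sigma$-field $\mathcal H$ generated by the responses, the features outside $\mathcal S$, $\Theta$ and $X$. Let $A_D\subset I$ be the set of times in its cell of depth $D$. If the path stops earlier, we put $A_D=\emptyset$, and statements about that cell are void.

The cells of depth $D$ of a tree are disjoint and have mass $2^{-D}$. So for $D'\le D$,
$$\mathbb P(t\in A_D\mid\text{data with clocks},\ \Theta,\ \text{cell of depth }D')\le2^{D'-D}. \tag{A.1}$$
For the same reason, the unmasked path reaches depth $\bar D=\lceil2\log_2n\rceil$ with probability at most $\alpha2^{-\bar D}\le1/n$. We only consider depths $D<\bar D$.

**Step 1: a fresh feature rarely wins.** This step adapts the symmetry argument of [20]. For $j\in\mathcal S$, let $W_{D,j}$ be the set of columns $\xi\in\{-1,1\}^n$ with the following property. If feature $j$ had column $\xi$, the responses being unchanged, then at depth $D$ of the blind path it would be an admissible candidate, preferred to all admissible candidates outside $\mathcal S$.

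The set $W_{D,j}$ is $\mathcal H$-measurable, and membership depends only on $\xi|_{A_D}$. The unmasked path splits on $\mathcal S$ before depth $\bar D$ if and only if $x_j\in W_{D,j}$ for some $j$ and $D$.

Let $Q$ be the law of a column. Replace the columns of $\mathcal S$ by fresh independent ones, keeping the responses. The $p$ features become exchangeable, so one of the first $\bar D$ splits is on $\mathcal S$ with probability at most $S\bar D/p$. Given $\mathcal H$, that probability is at least $\max_{D,j}Q(W_{D,j})$. By Markov's inequality, typically
$$\max_{D,j}Q(W_{D,j})\le p^{-1/2}. \tag{A.2}$$

**Step 2: the randomness left in a relevant feature.** Unlike a fresh column, $x_j$ is not independent of the responses. Fix $j\in\mathcal S$ from now on. The common renewal times of the features of $\mathcal S$ cut $\mathbb Z$ into intervals, which we call *cycles*.

Let $\mathcal F$ be generated by $\mathcal H$, the clocks of $\mathcal S$, and the products $x_j(t)x_j(t')$ for $t,t'$ in a common cycle. Pick another $j'\in\mathcal S$. Changing the signs of both $x_j$ and $x_{j'}$ on any set of cycles preserves the law of the data and fixes the generators of $\mathcal F$. Hence, given $\mathcal F$, the values of $x_j$ at the first times of the cycles are independent uniform signs.

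**Step 3: small cells.** Let $D_0=\lfloor\frac12\log_2\alpha\rfloor$, so that $m_{D_0}\ge n^{a/3}$. Since $\kappa_1<1$, we can fix $\vartheta\in(0,a\gamma/9]$ such that
$$\kappa_1^{D_0}+m_{D_0}^{-\gamma}\le n^{-3\vartheta}.$$
Put $H=\lfloor n^\vartheta\rfloor$ and $\eta=\vartheta\min(r,1)/4$. Let $D_1$ be the largest integer with $m_{D_1}\ge n^\eta$. Then $D_1\ge D_0$.

Apply Lemma B.4, with exponent $a/3$ and $w\equiv1$, to each lag $1\le d\le H$. Outside an event of probability $Cpn^{-2\vartheta}$, the set $A_{D_0}$ contains at most $Cn^{-2\vartheta}m_{D_0}$ pairs of distinct times within distance $H$. By (A.1), one of these pairs remains in $A_{D_1}$ with probability at most $Cn^{-2\vartheta}m_{D_1}\le Cn^{-\vartheta}$.

By Lemma B.1 and (A.1), the probability that some $t\in A_{D_1}$ has no common renewal in $(t,t+H]$ is at most $Cm_{D_1}H^{-r/2}\le Cn^{-\eta}$. Finally, Lemma B.4 shows that typically $|A_{D_1}|\le2m_{D_1}$.

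So on a typical event in $\mathcal F$, the set $A_{D_1}$ consists of at most $4n^\eta$ times, more than $H$ apart and in distinct cycles. On this event, let $D\ge D_1$.

- By Step 2, $x_j|_{A_D}$ is uniform given $\mathcal F$.
- Under $Q$, the law of $\xi|_{A_D}$ is within $4n^\eta\rho(H)\le Cn^{-\eta}$ of uniform in total variation.

Together with (A.2), this gives, on a typical event in $\mathcal F$,
$$\mathbb P(x_j\in W_{D,j}\mid\mathcal F)\le p^{-1/2}+Cn^{-\eta}.$$
Hence typically $x_j\notin W_{D,j}$ for all $D\ge D_1$.

**Step 4: the score needed to win in a large cell.** Let $D\le D_1$, and let bars denote means over $A_D$. Apply Lemmas B.2 and B.4 with $d=0$ to the weights $1$, $1_{\{Y_t\ge1\}}$, $1_{\{Y_t\le-1\}}$ and $x_j(t)$. Typically, for all $D\le D_1$,
$$\#\{t\in A_D:Y_t\ge1\}\ge\frac{m_D}5,\qquad\#\{t\in A_D:Y_t\le-1\}\ge\frac{m_D}5,\qquad|\bar x_j|\le Cn^{-\eta\gamma}. \tag{A.3}$$

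Put $v_t=Y_t-\bar Y$. Then $|v_t|\ge1$ on some set $E\subset A_D$ of at least $m_D/5$ times. The criterion (2.1) ranks the admissible columns according to
$$\Gamma(\xi)=(1-\bar\xi^{\,2})^{-1/2}\Big|\sum_{t\in A_D}\xi_tv_t\Big|.$$

Under $Q$, each time forms a holding interval by itself with probability $\pi_1=\mathbb P(\Lambda=1)/\mu>0$. So with probability at least $\pi_1/2$, at least $\pi_1m_D/10$ times of $E$ do so. Given such a clock, divide these times into $\lambda=\lfloor(\log p)/10\rfloor$ groups, each of size at least $g=\pi_1m_D/(20\lambda)$.

By the Paley–Zygmund inequality, the sum of $\xi_tv_t$ over a group is at least $\sqrt g/2$ with probability at least $3/32$. The groups are independent, and the sum over the remaining times is symmetric and independent of them. Since $3/32>e^{-3}$, there is a constant $c_1>0$ such that
$$Q\big(\xi\text{ is admissible and }\Gamma(\xi)\ge c_1\sqrt{m_D\log p}\big)\ge\frac{\pi_1}4p^{-3/10}>p^{-1/2}.$$

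If $W_{D,j}$ contains a column, it contains every admissible column with a larger score. By (A.2), typically
$$x_j\in W_{D,j}\ \Longrightarrow\ \Gamma(x_j)\ge c_1\sqrt{m_D\log p}. \tag{A.4}$$

**Step 5: a relevant feature does not reach this score.** Put $U=\mathcal S\setminus\{j\}$, $q=S-1$ and
$$y_t=x_j(t)Y_t=\chi_U(X_t)+x_j(t)\epsilon_t.$$
Call a time *short* if its cycle has length at most $p$, and *long* otherwise. By Lemma B.1, a time is long with probability at most $Cp^{-r/2}$. By (A.3),
$$\tfrac12\Gamma(x_j)\le\Big|\sum_{t\in A_D\text{ short}}y_t\Big|+\Big|\sum_{t\in A_D\text{ long}}y_t\Big|+Cn^{-\eta\gamma}\Big|\sum_{t\in A_D}Y_t\Big|. \tag{A.5}$$

*The last two terms.* Let $V'(A)$ count the pairs $(t,t')\in A^2$ with $t\sim_Ut'$ and $t$ long. We claim that, for some $b>0$, typically
$$V_U(I)\le p\alpha,\qquad V'(I)\le p^{-2b}\alpha. \tag{A.6}$$

If $rq>1$, this follows by Markov's inequality from $\mathbb EV_U(I)\le C\alpha$ and
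$$\mathbb EV'(I)\le C\alpha\sum_{d\ge0}\min\big(\rho(d)^q,p^{-r/2}\big)\le C\alpha\,p^{-\frac r2(1-\frac1{rq})}.$$

If $rq\le1$, the hypothesis of the theorem gives $a<2\zeta_q\le1$. Lemma B.3 with $\delta=(2\zeta_q-a)/5$ shows that typically $V_U(I)-\alpha\le\alpha n^{-\delta}$. The diagonal pairs of $V'(I)$ have mean number at most $C\alpha p^{-r/2}$. So (A.6) holds in this case too.

By (A.1) and Markov's inequality, typically $V_U(A_D)\le p^2m_D$ and $V'(A_D)\le p^{-b}m_D$ for all $D\le D_1$.

Now condition on the clocks of $\mathcal S$, on $I$, and on the features outside $\mathcal S$. Consider a fixed cell defined by the latter features, and let $A$ be its set of times.

- The sums $\sum_{A\text{ long}}\chi_U(X_t)$ and $\sum_A\chi_{\mathcal S}(X_t)$ have second moments at most $V'(A)$ and $V_U(A)$.
- The sums $\sum_{A\text{ long}}x_j(t)\epsilon_t$ and $\sum_A\epsilon_t$ are Gaussian, with variances at most $\sigma^2V'(A)$ and $\sigma^2V_U(A)$.

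There are at most $\exp(C\log^2n)$ such cells of depth below $\bar D$. Apply (I1) and the Gaussian tail bound with $u=(\log n)^{2S}$, and take a union bound. Typically, the last two terms of (A.5) are at most
$$C(\log n)^{2S}p^{-b/2}\sqrt{m_D}\qquad\text{and}\qquad C(\log n)^{2S}pn^{-\eta\gamma}\sqrt{m_D}.$$
Both are at most $\sqrt{m_D}$ when $K$ is large and $c$ is small.

*The first term.* By Step 2, given $\mathcal F$, it is the modulus of a weighted sum of independent signs, with variance
$$R_D=\sum_{\text{cycles }\mathfrak c,\ |\mathfrak c|\le p}\Big(\sum_{t\in A_D\cap\mathfrak c}y_t\Big)^2=\Sigma_{D,0}+2\sum_{d=1}^p\Sigma_{D,d}.$$
Here $\Sigma_{D,d}=\sum_{t:\,t,t+d\in A_D}w_{t,d}$, where $w_{t,d}=y_ty_{t+d}$ if $t$ and $t+d$ are short and in the same cycle, and $w_{t,d}=0$ otherwise.

The variable $w_{t,d}$ depends only on the features of $\mathcal S$, their clocks and the errors in $[t-p,t+p]$. Its fourth moment is bounded. Conditioning on the clocks gives $0\le\mathbb Ew_{t,0}\le1+\sigma^2$, and $0\le\mathbb Ew_{t,d}\le\rho(d)^q$ for $d\ge1$. Let $I_d=\#\{t:t,t+d\in I\}$. By Lemma B.2, typically
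$$|\Sigma_{0,0}|\le C\alpha,\qquad|\Sigma_{0,d}|\le I_d\rho(d)^q+C\alpha^{1-\gamma}\quad(1\le d\le p).$$

Moreover, typically $\sum_{d=1}^pI_d\rho(d)^q\le C\alpha$. If $rq>1$, this follows from the summability of $\rho^q$. If $rq\le1$, it follows from $a<1$ and $\mathbb E\sum_{d=1}^pI_d\le p\alpha^2/n$.

Typically $\max_t|Y_t|\le\log n$. Apply Lemma B.4 to each lag $0\le d\le p$, with weights $w_{t,d}/\log^2n$ on this event and zero weights otherwise. We obtain, typically for all $D\le D_1$,
$$R_D\le2^{-D}\Big(|\Sigma_{0,0}|+2\sum_{d=1}^p|\Sigma_{0,d}|\Big)+Cp(\log n)^2m_D^{1-\gamma}\le C_2m_D.$$
The constant $C_2$ does not depend on $K$ or $c$.

On the event $\{R_D\le C_2m_D\}\in\mathcal F$, Hoeffding's inequality shows that the first term of (A.5) exceeds $\frac{c_1}4\sqrt{m_D\log p}$ with conditional probability at most $2p^{-c_1^2/(32C_2)}$. Therefore, typically for all $D\le D_1$,
$$\Gamma(x_j)\le\frac{c_1}2\sqrt{m_D\log p}+4\sqrt{m_D}<c_1\sqrt{m_D\log p}.$$
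By (A.4), typically $x_j\notin W_{D,j}$ for all $D\le D_1$. With Step 3 and a union bound over $j\in\mathcal S$, the complement of $\mathcal E$ is typical. ∎

### A.3. Proofs for Section 5

*Proof of Corollary 5.1.* By stationarity, a block tree has the law of a tree grown on the whole of a sample of size $\alpha_n$. Apply Theorem 4.1 to that sample, with $a=1$ and $M=1$, and conclude by Jensen's inequality. ∎

*Proof of Proposition 5.2.* Now $\rho(d)=\frac2\pi\arcsin R(d)\asymp(1+d)^{-r}$. Put $e_q=\frac12\min(a,rq)$. Again $e_0<\dots<e_k\le a/2$, and we define $\delta$ as before.

For $|U|\ge q$,
$$\mathbb E\langle\chi_U\rangle^2\le\frac1\alpha+\frac2n\sum_{d=1}^n\rho(d)^q\le n^{-2e_q+o(1)}.$$
Chebyshev's inequality and a union bound over $n^{o(1)}$ sets give (U).

For (L), let $1\le q\le k-1$ and
$$h^*_t=(2/\pi)^{q/2}\sum_Tc_T\prod_{j\in T}G^{(j)}_t.$$
The process $h(X_t)-h_t^*$ has covariance
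$$\Big(\sum_Tc_T^2\Big)\big(\rho(d)^q-(2R(d)/\pi)^q\big)=O\big((1+d)^{-r(q+2)}\big).$$
Its average over $I$ is thus at most $n^{-e_{q+1}+\delta}$ in modulus, with probability tending to one.

Given $I$, the average $F$ of $h_t^*$ is a polynomial of degree $q$ in Gaussian variables. Since $R(d)\ge C^{-1}n^{-r}$ for $d\le n$, we have $\|F\|_2\ge C^{-1}n^{-e_q}$. The Carbery–Wright inequality [4] states that $\mathbb P(|F|\le s\|F\|_2)\le Cqs^{1/q}$. Taking $s=n^{-\delta}$ gives (L).

Step 2 of Section A.1 uses only (U) and (L). Step 3 uses Lemma B.4 only with $d=0$, and so needs Lemma B.2 only for bounded functions of at most $S$ features at a single time. Expanding in the $\chi_T$ shows that such functions have covariances $O(\rho(|t-t'|))$, so the proof of Lemma B.2 applies. ∎

## Appendix B. Tools for renewal covariates

**Lemma B.1.** *For a fixed number $s$ of independent clocks, a window of $m\ge2$ consecutive times contains no common renewal with probability at most $Cm^{-r}(\log m)^{1+r}$.*

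*Proof.* We have $\nu_*=\inf_{d\ge0}\nu(d)>0$, because $\nu$ is positive and tends to $1/\mu$. For large $m$, take $w=\lceil C'\log m\rceil$ consecutive subwindows of length $\lfloor m/w\rfloor$. The probability that some clock has no renewal in some subwindow is at most $sw\,\rho(\lfloor m/w\rfloor)$.

Given the past before a subwindow, the clocks are independent. Each one that renews in the subwindow also renews at its last point with probability at least $\nu_*$. So the conditional probability that all renew in the subwindow, but not all at its last point, is at most $1-\nu_*^s$.

The required probability is thus at most $sw\,\rho(\lfloor m/w\rfloor)+(1-\nu_*^s)^w$. Take $C'$ large. ∎

*Proof of Proposition 3.1.* The lower bound follows from $\mathbb P(x(0)=x(m)=1)-\frac14=\rho(m)/4$.

For the upper bound, take two independent copies of the feature. Follow the first until their first common renewal after time $0$, and the second from then on. The spliced process has the same law and the same past as the first copy. It agrees with the second on $[m,\infty)$ unless there is no common renewal in $(0,m]$. Apply Lemma B.1. ∎

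**Lemma B.2.** *Let $A$ be a fixed set of at most $N$ times. Suppose that $\|\varphi_t\|_4\le C$, and that $\varphi_t$ is a function of at most $S$ fixed features, their clocks and the errors in $[t-\sqrt N,t+\sqrt N]$. Then*
$$\mathbb P\Big(\Big|\sum_{t\in A}(\varphi_t-\mathbb E\varphi_t)\Big|>N^{1-\gamma}\Big)\le CN^{-\gamma}.$$

*Proof.* The underlying process has $\beta_m\le Cm^{-r/2}$, by Proposition 3.1 and independence. For $g=|t-t'|-2\sqrt N\ge1$, Davydov's inequality [8] gives
$$|\mathrm{Cov}(\varphi_t,\varphi_{t'})|\le C\beta_{\lfloor g\rfloor}^{1/2}\|\varphi_t\|_4\|\varphi_{t'}\|_4\le Cg^{-3\gamma}.$$
The variance of the sum is at most $CN(\sqrt N+N^{1-3\gamma})\le CN^{2-3\gamma}$. Apply Chebyshev's inequality. ∎

**Lemma B.3.** *Let $|U|=q\ge1$ and $\delta>0$. With probability at least $1-Cn^{-\delta}$,*
$$V_U(I)-\alpha\le\alpha^2n^{-2\min(\zeta_q,1/2)+3\delta}.$$

*Proof.* Put $m=n^{1-\zeta_q+\delta}$ and $g=\lfloor m/2\rfloor$. Suppose that $t\sim_Ut'$ for two times in $\{1,\dots,n\}$ more than $m$ apart. Then one of at most $n/g$ intervals $(ig,(i+1)g]$ contains no renewal of any feature of $U$. This has probability at most $Cnm^{-1-rq}\le Cn^{-\delta}$.

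The other off-diagonal pairs have expected number at most
$$\frac{2\alpha^2}n\sum_{1\le d\le m}\rho(d)^q\le C\alpha^2n^{-2\min(\zeta_q,1/2)+\delta}\log n.$$
Apply Markov's inequality. ∎

The last lemma controls the data-dependent cells. It loses a single factor $p$, instead of a union bound over all cells. Masking is defined in Section A.2.

**Lemma B.4.** *Fix $\eta\in(0,a)$. Consider the path of $X$ in the fully grown tree, either unmasked or with $\mathcal S$ masked. Let $i_1,i_2,\dots$ be the features outside $\mathcal S$ that it splits on, in order, and put*
$$B_D=\{t\in I:x_{i_l}(t)=X^{(i_l)}\text{ for all }l\le D\}.$$
*Let $0\le d\le n^{\eta/2}$. Let the weights $w_t\in[-1,1]$ be functions of the features of $\mathcal S$, their clocks, the errors, $\Theta$ and $X$. With probability at least $1-Cpn^{-\eta\gamma}$, for every $D$ such that $m_D\ge n^\eta$ and $B_D$ is defined,*
$$\Big|\sum_{t:\,t,t+d\in B_D}w_t-\Big(\frac{\kappa_d}2\Big)^D\sum_{t:\,t,t+d\in I}w_t\Big|\le Cm_D^{1-\gamma}.$$

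*Proof.* For $i\notin\mathcal S$, define $B_D^i$ in the same way, with $i$ also masked. The triple $(B_D^i,w,X)$ is independent of feature $i$. For $z=\pm1$ we have $\mathbb P(x_i(t)=x_i(t+d)=z)=\kappa_d/2$.

Apply Lemma B.2 conditionally on this triple. Except with probability $Cm_D^{-\gamma}$, the bound $|B_D^i|\le2m_D$ implies
$$\Big|\sum_{t:\,t,t+d\in B^i_D}w_t\Big(1_{\{x_i(t)=x_i(t+d)=X^{(i)}\}}-\frac{\kappa_d}2\Big)\Big|\le(2m_D)^{1-\gamma}.$$
We require this for all $i$ and all $D$ with $m_D\ge n^\eta$, both for $(w,d)$ and for $(1,0)$. The total failure probability is at most $Cpn^{-\eta\gamma}$.

Masking a feature does not change the path before that feature is selected. So $B_D^i=B_D$ when $i=i_{D+1}$. As long as $|B_D|\le2m_D$, passing from $B_D$ to $B_{D+1}$ therefore multiplies the weighted sum by $\kappa_d/2\le1/2$, up to an error $(2m_D)^{1-\gamma}$. The accumulated error is at most
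$$\sum_{l<D}2^{l+1-D}(2m_l)^{1-\gamma}\le Cm_D^{1-\gamma}.$$
For $(1,0)$ this gives $|B_D|\le m_D+Cm_D^{1-\gamma}\le2m_D$, which sustains the induction. ∎
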